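# Characterizing the √(dT) rate by curvature in adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial linear bandits on a symmetric convex body in $\mathbb R^d$, the minimax regret after $T$ rounds is of order $\sqrt{dT}$ for some bodies and $d\sqrt T$ for others. We study which geometry allows the smaller rate. We first show that, against an adaptive adversary, every body has regret $\widetilde\Omega(\sqrt{dT})$. We then propose `Polar-FTRL`, whose regret is $\mathcal O(\sqrt{\beta dT\log(T/\delta)})$ with probability $1-\delta$ on every strongly convex body, where $\beta$ is the inverse curvature of the body in its own norm. The dependence on $\beta$ is optimal up to logarithmic factors. Finally, we prove a converse. A family of norms closed under subspaces and $\ell_2$-sums has regret $\widetilde{\mathcal O}(\sqrt{dT})$ if and only if it is strongly convex up to logarithmic factors.

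## 1 Introduction

In an adversarial linear bandit, a learner repeatedly picks a point of an action set $K\subset\mathbb R^d$ while an adversary picks a linear function. The learner observes *only the value of this function at its own point*. Its goal is to keep the *regret* small, that is, to gain almost as much over $T$ rounds as the best fixed point of $K$.

We consider the case where $K$ is the unit ball of a norm and the linear functions are bounded by one on $K$. The problem is then determined by the shape of $K$. The dependence of the regret on $T$ is well understood, so our interest is in the *dimension*.

**Related work.** Dani et al. (2008) showed that some action sets force a regret of order $d\sqrt T$. Bubeck et al. (2012) matched this on every compact set, up to a logarithm, by exploring with John's decomposition of the action set. They also found that the Euclidean ball, like the simplex (Auer et al., 2002), admits the smaller rate $\widetilde{\mathcal O}(\sqrt{dT})$. The question of which sets share this property goes back to Bubeck and Cesa-Bianchi (2012, Chapter 5).

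The answer is sensitive to small changes of geometry. Shamir (2015) showed that translating the Euclidean ball can raise the regret to $d\sqrt T$. Bubeck et al. (2018) proved that $\ell_p$ balls have the smaller rate for $p\le2$, and the larger one for $p>2$ and large $T$. With full information, in contrast, passing to an equivalent norm changes the regret only by a constant factor, and the rate is governed by martingale type (Srebro et al., 2011).

The closest work is that of Kerdreux et al. (2021), who extend the Euclidean algorithm to strongly convex sets. They explore along coordinate axes. Their bound therefore grows with the ratio $R/r$, where $K$ lies in a cube of radius $R$ and contains a Euclidean ball of radius $r$. This ratio depends on the coordinates. In the standard ones it is a power of $d$ already for $\ell_p$ balls with $p<2$.

These upper bounds for curved sets compare the learner, in expectation, with a point fixed in advance. General high-probability bounds are at least linear in $d$ (Bartlett et al., 2008; Lee et al., 2020; Zimmert and Lattimore, 2022). For the Euclidean ball, Mayo (2026) recently obtained $\widetilde{\mathcal O}(\sqrt{dT})$ with high probability.

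Two questions remain. *Does curvature alone guarantee the rate $\sqrt{dT}$, with high probability and in every norm? To what extent is curvature necessary for this rate?* We settle the first for all norms, and the second for all families of norms closed under subspaces and $\ell_2$-sums.

**Contributions.**

- We prove that every symmetric convex body has minimax regret $\widetilde\Omega(\sqrt{dT})$ against adaptive adversaries (Theorem 3.1).
- We show that any lack of curvature in a norm raises the regret on $\ell_2$-sums of one of its planes (Theorem 3.2).
- We propose `Polar-FTRL`, with regret $\mathcal O(\sqrt{\beta dT\log(T/\delta)})$ against adaptive adversaries (Theorem 4.2). It explores with an optimal design on the set of the *adversary*. Together with Theorem 3.2, this gives the characterization (Corollary 4.4).
- We show that a sufficient design can be computed in polynomial time from a linear optimization oracle, at the cost of a factor $\sqrt\beta$ in the regret (Theorem 5.1).

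Table 1 compares the rates.

| Result | Action set | Regret | High probability |
|---|---|---|---|
| Bubeck et al. (2012) | any | $\widetilde{\mathcal O}(d\sqrt T)$ | no |
| Bubeck et al. (2012, 2018) | $\ell_p$ ball, fixed $p\in(1,2]$ | $\widetilde{\mathcal O}(\sqrt{dT})$ | no |
| Kerdreux et al. (2021) | strongly convex | $\widetilde{\mathcal O}(\mathrm{poly}(\beta,R/r)\sqrt{dT})$ | no |
| Mayo (2026) | Euclidean ball | $\widetilde{\mathcal O}(\sqrt{dT})$ | yes |
| **Theorem 4.2** | strongly convex | $\widetilde{\mathcal O}(\sqrt{\beta dT})$ | yes |
| **Theorem 5.1** | strongly convex, given by an oracle | $\widetilde{\mathcal O}(\beta\sqrt{dT})$ | yes |
| **Theorem 3.1** | every symmetric body | $\widetilde\Omega(\sqrt{dT})$ | |
| **Theorem 3.2** | some body and horizon, for each $\beta\le d$ | $\widetilde\Omega(\sqrt{\beta dT})$ | |

*Table 1. Regret in adversarial linear bandits. Tildes hide factors polylogarithmic in $d$, $T$ and $1/\delta$.*

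## 2 Setting

A problem is specified by:

- a norm $\|\cdot\|$ on $\mathbb R^d$, whose unit ball $K$ is the action set;
- the dual norm $\|\cdot\|_*$, whose unit ball $K^\circ$ is the set of gain vectors;
- a number $T$ of rounds.

Since $K$ is symmetric, gains and losses are interchangeable. We identify a normed space with its unit ball and write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c,C>0$ are universal constants that may change between lines.

**Interaction.** In round $t$, the adversary chooses $g_t\in K^\circ$, possibly at random and with knowledge of the previous rounds. Simultaneously, the learner chooses $a_t\in K$. It then observes $\langle a_t,g_t\rangle$. As usual in the adversarial model, no further noise is added to this observation.

**Regret.** The regret and the minimax regret are
$$
\mathfrak R_T:=\Big\|\sum_{t=1}^T g_t\Big\|_*-\sum_{t=1}^T\langle a_t,g_t\rangle,
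\qquad
\mathfrak R^\star_T(K):=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E\,\mathfrak R_T .
$$

**Curvature.** For $\tau\in[0,1]$, let $\beta_K(\tau)\in[1,\infty]$ be the smallest $\beta$ such that
$$
\frac{\|x+y\|^2+\|x-y\|^2}{2}\ \ge\ \frac{\|x\|^2}{1+\tau}+\frac{\|y\|^2}{\beta}\qquad\text{for all }x,y. \tag{1}
$$
We call $K$ *strongly convex* if $\beta_K(0)<\infty$. This is equivalent to the modulus of convexity being at least quadratic (Ball et al., 1994).

A positive $\tau$ ignores flatness at small scales. The left side of (1) is at least $\max(\|x\|^2,\|y\|^2)$, so every norm satisfies $\beta_K(\tau)\le1+1/\tau$.

We also use the dual form of (1). The case $\tau=0$ is in Ball et al. (1994), and Appendix A gives the short proof.

**Lemma 2.1.** *For $\beta\in(0,\infty)$, inequality (1) is equivalent to*
$$
\frac{\|u+v\|_*^2+\|u-v\|_*^2}{2}\ \le\ (1+\tau)\|u\|_*^2+\beta\|v\|_*^2\qquad\text{for all }u,v. \tag{2}
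$$

**Examples.** For $1<p\le2$, the $\ell_p$ and Schatten-$p$ norms satisfy $\beta_K(0)\le1/(p-1)$ in every dimension (Ball et al., 1994). By (1) and (2), $\beta_K(\tau)$ cannot increase when we pass to a subspace or a quotient.

The *$\ell_2$-sum* $\ell_2^n(X)$ is the space $X^n$ with the norm $(\sum_i\|x_i\|^2)^{1/2}$. Summing (1) over the blocks shows that it has the same constants as $X$.

## 3 Lower bounds

Our first result says that no norm is substantially easier than the Euclidean one.

**Theorem 3.1.** *For every norm on $\mathbb R^d$ and every $T\ge d$,*
$$
\mathfrak R_T^\star(K)\ \ge\ \frac{c\,\sqrt{dT}}{\log^{3/2}(3T)} .
$$

The second turns flatness into additional regret.

**Theorem 3.2.** *Let $X$ be a normed space of finite dimension at least two, and let $n\ge1$ and $d=2n$. There are a two-dimensional subspace $E\subseteq X$ and a horizon $T\in[d,d^4]$ such that*
$$
\mathfrak R_T^\star\big(\ell_2^n(E)\big)\ \ge\ \frac{c\,\sqrt{\beta_X(1/n)\,dT}}{\log^{3/2}(3T)} .
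$$

Both proofs are in Appendix B. For Theorem 3.1, the adversary hides a Gaussian vector and subtracts the learner's current posterior mean from it. The learner then gains nothing on average, while the part it has not learned accumulates.

For Theorem 3.2, each of the $n$ blocks hides one sign along a nearly flat chord. As in Shamir (2015) and Bubeck et al. (2018), strong noise along the main gain direction makes all good actions uninformative.

**Remark 3.3.** Take $X=\ell_p^2$ with $1\le p\le2$. Applying (1) to $x=(1,1)$ and $y=(1,-1)$ gives
$$
\frac1{\beta_X(1/n)}\le 4^{1-1/p}-\frac1{1+1/n}\le3(p-1)+\frac1n .
$$
So at some horizon $T\le d^4$, the space $\ell_2^n(\ell_p^2)$ has regret $\widetilde\Omega\big(\sqrt{\min\{1/(p-1),d\}\,dT}\big)$. For $p=1$ this is the worst possible rate $d\sqrt T$, although the norm is within a factor $\sqrt2$ of the Euclidean norm.

## 4 Optimal rate with a design on the polar body

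**Polar designs.** A *polar $\kappa$-design* is a symmetric probability distribution $\mu$ on $K^\circ$ whose second moment $V:=\mathbb E_{q\sim\mu}[qq^\top]$ is invertible and satisfies
$$
g^\top V^{-1}g\le\kappa\qquad\text{for all }g\in K^\circ .
$$
Averaging over $g\sim\mu$ shows that $\kappa\ge d$. The theorem of Kiefer and Wolfowitz (1960) states that every compact set spanning $\mathbb R^d$ carries a finitely supported distribution for which the maximum of $g^\top V^{-1}g$ over the set equals $d$. After symmetrization, a polar $d$-design therefore always exists.

Designs are usually placed on the action set. Here $\mu$ is a fictitious adversary, whose second moment dominates that of every true adversary up to the factor $\kappa$.

For $\ell_p$ balls with $p\le2$, a uniform sign vector scaled to unit dual norm is a polar $d$-design. For Schatten-$p$ balls of square matrices with $p\le 2$, so is a uniform orthogonal matrix scaled in the same way.

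**Gain estimation.** A polar design recovers a gain vector from one observation. The second moment of the estimate is controlled directly in the dual norm.

**Lemma 4.1.** *Let $q\sim\mu$, $a=V^{-1}q/\kappa$ and $g\in K^\circ$. Then $a\in K$, and $Z:=\kappa\langle a,g\rangle q$ satisfies*
$$
\mathbb EZ=g,\qquad \mathbb E\|Z\|_*^2\le\kappa,\qquad\|Z\|_*\le\kappa .
$$

*Proof.* By Cauchy–Schwarz, $|q^\top V^{-1}g'|\le\kappa$ for every $g'\in K^\circ$. This gives $a\in K$ and the last claim. Moreover, $\mathbb EZ=\mathbb E[qq^\top]V^{-1}g=g$, and
$$
\mathbb E\|Z\|_*^2\le\mathbb E(q^\top V^{-1}g)^2=g^\top V^{-1}g\le\kappa. \qquad\blacksquare
$$

For sign vectors, $Z$ is the simultaneous perturbation estimator of Spall (1992). The general bound is a form of the classical fact that the identity of a $d$-dimensional normed space has 2-summing norm $\sqrt d$ (Garling and Gordon, 1971).

**Update.** Call $(e,\nu)$ a *norming pair* if $\|e\|=\|\nu\|_*=\langle e,\nu\rangle=1$. For each vector $u$, fix a norming pair $(e(u),\nu(u))$ with $u=\|u\|_*\,\nu(u)$. Given parameters $\sigma,\lambda>0$, define
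$$
\bar r(u):=\min\{\|u\|_*,1/\lambda\},\qquad
\gamma(u):=\frac{\sigma}{2(\sigma+\bar r(u))},\qquad
x(u):=(1-2\gamma(u))\,e(u).
$$

The learner maintains a vector $S$, explores with probability $\gamma(S)$, and plays $x(S)$ on average. Without the cap at $1/\lambda$, this is Follow the Regularized Leader (FTRL) with the regularizer $\sigma(-\log(1-\|x\|)-\|x\|)$ of Bubeck et al. (2012) and Kerdreux et al. (2021).

Two further changes give the high-probability bound.

1. Exploration rounds estimate only the part of the gain that vanishes on the leader $e(S)$. The other rounds supply the rest, with small variance.
2. The vector $S$ is shrunk toward zero in every round. This plays the role of the optimistic bias of Auer et al. (2002) and Abernethy and Rakhlin (2009).

> **Algorithm 1: `Polar-FTRL`**
>
> **Input:** a polar $\kappa$-design $\mu$ with second moment $V$, and $\sigma,\lambda>0$.
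>
> **Initialize:** $S_0=0$.
>
> **For** $t=1$ to $T$:
>
> 1. Let $e,\nu,\bar r,\gamma$ be the values of the maps above at $S_{t-1}$.
> 2. With probability $\gamma$, **explore**. Draw $q\sim\mu$, play $a_t=V^{-1}q/\kappa$, and set
> $$Z=\kappa\langle a_t,g_t\rangle q,\qquad \hat g_t=\frac{Z-\langle e,Z\rangle\nu}{\gamma}.$$
> 3. Otherwise, **exploit**. Play $e$ or $-e$, with overall probabilities $1-3\gamma/2$ and $\gamma/2$, and set
> $$\hat g_t=\frac{\langle e,g_t\rangle}{1-\gamma}\,\nu .$$
> 4. Update $S_t=S_{t-1}+\hat g_t-\lambda\bar r\,\nu$.

**Time complexity.** Each round needs one linear optimization over $K$, at most one sample from $\mu$, and at most one multiplication by $V^{-1}$.

**Theoretical analysis.** The following theorem is proved in Appendix C.

**Theorem 4.2.** *Let $K$ be the unit ball of any norm on $\mathbb R^d$. Let $\beta\ge\beta_K(1/T)$, $\delta\in(0,1]$ and $\iota=\log(3T/\delta)$. Run `Polar-FTRL` with a polar $\kappa$-design and*
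$$
\lambda=\iota/T,\qquad\sigma=12\sqrt{\beta\kappa T/\iota}.
$$
*Against every adaptive adversary,*
$$
\mathfrak R_T\le156\sqrt{\beta\kappa T\iota}
$$
*holds with probability at least $1-\delta$, and also in expectation. In particular,*
$$
\mathfrak R_T^\star(K)\le156\sqrt{\beta_K(1/T)\,dT\log(3T)} .
$$

**Remark 4.3.** We have $\beta_K(1/T)\le\beta_K(0)$. By Theorem 3.1, every body with $\beta_K(0)=\mathcal O(1)$ therefore has minimax regret $\widetilde\Theta(\sqrt{dT})$ for all $T\ge d$. For fixed $p\in(1,2]$, this covers every $d$-dimensional section or projection of an $\ell_p$ or Schatten-$p$ ball. By Remark 3.3, the exponent of $\beta$ cannot be lowered.

**Corollary 4.4.** *Let $\mathcal X$ be a family of finite-dimensional normed spaces, closed under subspaces and under $X\mapsto\ell_2^n(X)$. The following are equivalent.*

1. *There is a constant $A$ such that $\mathfrak R_T^\star(X)\le A\sqrt{\dim(X)\,T}\,\log^A(3T)$ for all $X\in\mathcal X$ and $T\ge1$.*
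2. *There is a constant $A'$ such that $\beta_X(1/n)\le A'\log^{A'}(3n)$ for all $X\in\mathcal X$ and $n\ge1$.*

*Proof.* Theorem 4.2 shows that the second statement implies the first.

Conversely, one-dimensional spaces have $\beta_X\equiv1$. For any other $X\in\mathcal X$, the space $\ell_2^n(E)$ of Theorem 3.2 belongs to $\mathcal X$. Comparing the two bounds at its horizon $T\le16n^4$ gives
$$
c\sqrt{\beta_X(1/n)}\le A\log^{A+3/2}(48n^4). \qquad\blacksquare
$$

Some closure assumption is needed. The $\ell_1$ ball is flat, yet it has only $2d$ vertices and hence regret $\widetilde{\mathcal O}(\sqrt{dT})$. Remark 3.3 shows that this advantage is lost under $\ell_2$-sums.

## 5 Near-optimal rate with only an optimization oracle

We now suppose that no design is available, and that the learner accesses $K$ only through an oracle returning $e(u)$. The oracle also gives $\|u\|_*=\langle e(u),u\rangle$.

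**Design computation.** Checking that a distribution is a polar $\kappa$-design requires maximizing a convex quadratic function over $K^\circ$, which the oracle does not provide. Curvature lets us avoid this step. With $\xi\sim\mathcal N(0,I)$, consider
$$
J(\Sigma):=\log\det\Sigma-\frac1\beta\,\mathbb E\|\Sigma^{1/2}\xi\|_*^2 ,\qquad\Sigma\succ0 .
$$
Up to scale, its maximizer is the $\ell$-position of the dual norm (see Pisier, 1989). The function is concave in $\Sigma^{1/2}$. We maximize it to additive accuracy one, sample from $\mathcal N(0,\Sigma)$, and rescale the samples to the boundary of $K^\circ$.

**Theoretical results.** The details are in Appendix D.

**Theorem 5.1.** *Suppose that $\beta_K(0)\le\beta$ and $|u|\le\|u\|_*\le L|u|$ for all $u$. A randomized algorithm using $\mathrm{poly}(d,L,\beta,\log(1/\delta))$ oracle calls and arithmetic operations returns, with probability at least $1-\delta$, a polar $448\beta d$-design. With this design, `Polar-FTRL` has regret*
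$$
\mathcal O\big(\beta\sqrt{dT\log(3T/\delta)}\big)
$$
*with overall probability at least $1-2\delta$.*

The parameter $L$ affects only the running time.

## 6 Conclusion

Strong convexity gives the rate $\sqrt{dT}$ in every norm, with high probability and with optimal dependence on the curvature. No norm does substantially better against adaptive adversaries. Among families closed under subspaces and $\ell_2$-sums, strong convexity up to logarithmic factors is also necessary for this rate. The following questions remain open.

**Individual bodies.** Is there one geometric quantity that gives the minimax regret of each body, covering both curved sets and polytopes with few vertices?

**Oblivious adversaries.** The adversary of Theorem 3.1 reacts to the learner. Does the same bound hold for every norm when the gains are fixed in advance?

**Efficient optimal designs.** Can the additional factor $\sqrt\beta$ in Theorem 5.1 be removed?

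# Appendix

## A General tools

We use three standard facts, in which $\xi$ is a standard Gaussian vector.

**(G1)** If $F$ is $b$-Lipschitz, then $\mathbb P(F(\xi)>\mathbb EF(\xi)+sb)\le e^{-s^2/2}$ for $s\ge0$. For a matrix $A$, the function $\|A\,\cdot\|_*$ has Lipschitz constant at most $(\mathbb E\|A\xi\|_*^2)^{1/2}$.

**(G2)** The expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance. This follows from Jensen's inequality.

**(G3)** For every norm on $\mathbb R^d$ there is an invertible matrix $A$ such that
$$
(\mathbb E\|A\xi\|^2)^{1/2}\,(\mathbb E\|A^{-\top}\xi\|_*^2)^{1/2}\le Cd\log(3d)
$$
(Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2 and 3).

**Proof of Lemma 2.1.** The square roots of the two sides of (1) are norms of the pair $(x,y)$. Consider the pairing
$$
\langle x,u\rangle+\langle y,v\rangle=\tfrac12\langle x+y,u+v\rangle+\tfrac12\langle x-y,u-v\rangle .
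$$
Under it, their dual norms are the square roots of the corresponding sides of (2). One norm dominates another exactly when their duals are in the opposite order. ∎

We need two consequences of curvature.

**Lemma A.1.** *Assume (1), and let $(e,\nu)$ be a norming pair.*

1. *For all $y\in K$, we have $\|e-y\|^2\le4\beta\,(1-\langle y,\nu\rangle+\tau)$.*
2. *For all $r\ge0$ and all $z$,*
$$
\|r\nu+z\|_*^2\le r^2+2r\langle e,z\rangle+2\beta\|z\|_*^2+4\sqrt{\beta\tau}\,r\|z\|_* .
$$

*Proof.* For the first claim, let $\Delta=1-\langle y,\nu\rangle$ and $m=\|(e+y)/2\|^2\le1$. Testing against $\nu$ gives $m\ge(1-\Delta/2)^2\ge1-\Delta$. Apply (1) to $(e+y)/2$ and $(e-y)/2$:
$$
\frac{\|e-y\|^2}{4\beta}\le1-\frac m{1+\tau}\le1-m+\tau\le\Delta+\tau .
$$

For the second claim, assume $z\ne0$ and set
$$
f(s)=\tfrac12\big(\|r\nu+sz\|_*^2+\|r\nu-sz\|_*^2\big)-r^2 .
$$
This function is convex and $f(0)=0$. For $s\ge1$, inequality (2) then gives
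$$
f(1)\le f(s)/s\le\tau r^2/s+\beta s\|z\|_*^2 .
$$
Choosing $s=1+\sqrt{\tau/\beta}\,r/\|z\|_*$ yields $f(1)\le\beta\|z\|_*^2+2\sqrt{\beta\tau}\,r\|z\|_*$. To conclude, use
$$
\|r\nu-z\|_*^2\ge\langle e,r\nu-z\rangle^2\ge r^2-2r\langle e,z\rangle. \qquad\blacksquare
$$

The last tool allows us to use Gaussian gains in the lower bounds.

**Lemma A.2.** *Consider an adversary with unconstrained gains $h_t$. Suppose that, against every learner, it forces expected regret at least $A$ and satisfies, for all $t$,*
$$
\mathbb E\|h_t\|_*^2\le B^2,\qquad \mathbb P(\|h_t\|_*>B)\le\frac1{16T^3}.
$$
*Then $\mathfrak R_T^\star(K)\ge\max\{A/B-1,\ \sqrt{T/2}\}$.*

*Proof.* Extend the learner arbitrarily to observations outside $[-1,1]$. Compare the game with gains $h_t/B$ to the valid game in which the gains are replaced by zero from the first time that $\|h_t\|_*>B$.

The two games coincide outside an event of probability $p\le1/(16T^2)$. The regret is at most $2\sum_t\|h_t\|_*/B$ in the first game and at least $-2T$ in the second. By Cauchy–Schwarz, the expected regret drops by at most $2T\sqrt p+2Tp\le1$.

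For the other bound, use gains $\varepsilon_t\nu$ with $\|\nu\|_*=1$ and independent uniform signs $\varepsilon_t$. The expected regret is $\mathbb E|\sum_t\varepsilon_t|\ge\sqrt{T/2}$ by Khintchine's inequality. ∎

## B Proofs of the lower bounds

Each proof fixes one randomized adversary. We may therefore condition on the learner's random seed and treat the learner as deterministic. Let $\mathcal H_t$ denote its actions and observations up to round $t$.

### B.1 Proof of Theorem 3.1

The game is invariant under $a\mapsto A^{-1}a$ and $g\mapsto A^\top g$. By (G3), we may assume that
$$
M:=(\mathbb E\|\xi\|_*^2)^{1/2}\quad\text{and}\quad M':=(\mathbb E\|\xi\|^2)^{1/2}\quad\text{satisfy}\quad MM'\le Cd\log(3d).
$$

**The adversary.** Draw $\theta\sim\mathcal N(0,(d/T)I)$ and independent vectors $\xi_t\sim\mathcal N(0,I)$. Set
$$
h_t=\theta-m_{t-1}+\xi_t,\qquad m_{t-1}=\mathbb E[\theta\mid\mathcal H_{t-1}].
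$$
Let $\bar a_t=a_t/|a_t|$, or zero if $a_t=0$. The observation of round $t$ is equivalent to observing $\langle\bar a_t,\theta+\xi_t\rangle$. The posterior of $\theta$ is therefore $\mathcal N(m_t,\Lambda_t^{-1})$, where
$$
\Lambda_t=\frac Td\,I+\sum_{s\le t}\bar a_s\bar a_s^\top .
$$
In particular, the adversary can compute $m_{t-1}$ from the past.

Given $\mathcal H_{t-1}$, the vector $h_t$ is a centered Gaussian with covariance at most $2I$. Thus the learner's expected gain is zero. By (G1) and (G2), the moment and tail conditions of Lemma A.2 hold with $B=CM\sqrt{\log(3T)}\ge M$.

**The comparator's gain.** Write
$$
\sum_th_t=T(\theta-m_T)+w+\sum_t\xi_t,
$$
where $w$ is $\mathcal H_T$-measurable. Given $\mathcal H_T$, the vector $\theta-m_T$ is symmetric. The triangle inequality then gives
$$
\mathbb E\Big\|\sum_th_t\Big\|_*\ge T\,\mathbb E\|\theta-m_T\|_*-M\sqrt T .
$$

Since $\operatorname{tr}\Lambda_T\le2T$, at least $d/2$ eigenvalues of $\Lambda_T$ are at most $4T/d$. Let $P$ be the orthogonal projection onto the corresponding eigenvectors, so that $\Lambda_T^{-1}\succeq\frac d{4T}P$.

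For fixed $P$ we have $|P\xi|^2=\langle\xi,P\xi\rangle\le\|\xi\|\,\|P\xi\|_*$. Hence, by Cauchy–Schwarz,
$$
\frac d\pi\le\frac2\pi\operatorname{rank}P\le(\mathbb E|P\xi|)^2\le M'\,\mathbb E\|P\xi\|_* .
$$
Applying (G2) conditionally on $\mathcal H_T$, we obtain
$$
T\,\mathbb E\|\theta-m_T\|_*\ge\frac{\sqrt{dT}}2\cdot\frac d{\pi M'}\ge\frac{cM\sqrt{dT}}{\log(3d)} .
$$

**Conclusion.** Lemma A.2 gives
$$
\mathfrak R_T^\star\ge \frac{c\sqrt{dT}}{\log^{3/2}(3T)}-\sqrt T-1 .
$$
It also gives $\sqrt T+1\le3\mathfrak R_T^\star$, and the theorem follows. ∎

### B.2 Proof of Theorem 3.2

If $\beta_X(1/n)\le34$, take any plane $E$ and apply Theorem 3.1 with $T=d$. From now on, let $\beta=\beta_X(1/n)/2\ge17$.

**A flat direction.** Inequality (1) fails for $(\beta,1/n)$ at some pair $x,y$. Let $E$ be a plane containing this pair. By Lemma 2.1, inequality (2) fails at some $u,v\in E^*$. Since $\beta\ge1$, we have $u\neq0$, and we normalize $\|u\|_*=1$. Define
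$$
\epsilon=\|v\|_*,\qquad f(z)=\|u+zv\|_*^2-1,\qquad\Gamma=\frac{f(1)+f(-1)}2 .
$$
The failure of (2) and the triangle inequality give
$$
\frac1n+\beta\epsilon^2<\Gamma\le2\epsilon+\epsilon^2 . \tag{3}
$$
It follows that $1/(2n)\le\epsilon\le2/(\beta-1)\le1/8$ and $\Gamma\le1/3$.

Set $T=\lceil n/(64\epsilon^2\Gamma)\rceil$. Then
$$
d\le T\le\frac n{32\epsilon^2\Gamma}\le n^4,\qquad\frac{4T}n\le\frac n{8\epsilon^2}. \tag{4}
$$

**The adversary.** For $s\in[-1,1]^n$, let $\theta_s=n^{-1/2}(u+s_iv)_{i\le n}$, an element of the dual space $\ell_2^n(E^*)$. It satisfies
$$
\|\theta_s\|_*^2=1+\frac1n\sum_if(s_i),\qquad\|\theta_s-\theta_0\|_*\le\epsilon,\qquad\|\theta_0\|_*=1 .
$$
Draw $s$ uniformly from $\{-1,1\}^n$. With independent standard normal variables $\zeta_t$ and $\xi_{t,i}$, set
$$
h_t=\theta_s+\zeta_t\theta_0+\frac1{\epsilon\sqrt n}(\xi_{t,i}v)_{i\le n}.
$$
The noise is a centered Gaussian whose squared norm has mean at most $4$. By (G1), Lemma A.2 applies with $B=C\sqrt{\log(3T)}$.

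By Jensen's inequality, the expected regret is at least
$$
\bar R:=\mathbb E\sum_t\big(\|\theta_s\|_*-\langle a_t,\theta_s\rangle\big),
$$
and every term of this sum is nonnegative.

Let $\alpha_t=\langle a_t,\theta_0\rangle$, and let $N$ be the expected number of rounds with $\alpha_t\le1/2$. We distinguish two cases.

**Case 1: $N>n/(8\epsilon^2)$.** Each round with $\alpha_t\le1/2$ contributes at least $(1-\epsilon)-(1/2+\epsilon)\ge1/4$. Hence $\bar R\ge n/(32\epsilon^2)$.

**Case 2: $N\le n/(8\epsilon^2)$.** Let $b_{t,i}=\langle a_{t,i},v\rangle/\epsilon$, where $a_{t,i}\in E$ is the $i$-th block of $a_t$. Then $|b_t|\le1$. Given $s$ and the past, the observation is Gaussian with
$$
\text{mean }\ \alpha_t+\frac{\epsilon\langle b_t,s\rangle}{\sqrt n}
\qquad\text{and variance }\ \alpha_t^2+\frac{|b_t|^2}n .
$$

Let $P_s$ be the law of the history given $s$, and let $s^i$ be $s$ with its $i$-th sign flipped. With the convention $0/0=0$, the chain rule and (4) give
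$$
\mathbb E\sum_i\mathrm{KL}(P_s\,\|\,P_{s^i})
=2\epsilon^2\,\mathbb E\sum_t\frac{|b_t|^2/n}{\alpha_t^2+|b_t|^2/n}
\le2\epsilon^2\Big(N+\frac{4T}n\Big)\le\frac n2 .
$$

Fix a round $t$ and let $m=\mathbb E[s\mid\mathcal H_{t-1}]$. The quantity $\mathbb E|m_i|$ is the total variation distance between the laws of $\mathcal H_{t-1}$ given $s_i=1$ and given $s_i=-1$. By convexity and data processing, it is at most $\mathbb E\,\mathrm{TV}(P_s,P_{s^i})$. Pinsker's and Jensen's inequalities therefore give
$$
\frac1n\sum_i\mathbb E|m_i|\le\frac12 .
$$

The function $f$ is convex with $f(0)=0$, so $f(m_i)\le(m_i)_+f(1)+(m_i)_-f(-1)$. Since $\mathbb Em_i=0$, this gives $\mathbb Ef(m_i)\le\Gamma\,\mathbb E|m_i|$. The learner's expected gain in round $t$ is thus
$$
\mathbb E\langle a_t,\theta_m\rangle\le\mathbb E\|\theta_m\|_*\le1+\frac1{2n}\sum_i\mathbb Ef(m_i)\le1+\frac\Gamma4 .
$$

On the other hand, $\|\theta_s\|_*$ has second moment $1+\Gamma$ and variance at most $\epsilon^2\le\Gamma/17$. Using $\sqrt{1+z}\ge1+2z/5$ on $[0,1]$, we get
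$$
\mathbb E\|\theta_s\|_*\ge\sqrt{1+16\Gamma/17}\ge1+\frac{3\Gamma}8 .
$$
Hence $\bar R\ge T\Gamma/8\ge n/(512\epsilon^2)$.

**Conclusion.** By (3) and (4),
$$
\beta_X(1/n)\,dT=4\beta nT\le\frac{\beta n^2}{8\epsilon^2\Gamma}\le\frac{n^2}{\epsilon^4}.
$$
In both cases, $\bar R\ge\sqrt{\beta_X(1/n)\,dT}/512$. Lemma A.2 gives $\mathfrak R_T^\star\ge\max\{\bar R/B-1,1/\sqrt2\}\ge\bar R/(3B)$, which proves the theorem. ∎

## C Proof for `Polar-FTRL`

Throughout this section, $\tau=1/T\le\lambda$. The parameters of Theorem 4.2 satisfy
$$
\lambda\sigma^2=144\beta\kappa,\qquad\lambda T=\iota,\qquad13\sigma\iota=156\sqrt{\beta\kappa T\iota}.
$$

If $\lambda\sigma>1$, then $\mathfrak R_T\le2T\le2\sigma\iota$ and there is nothing to prove. We therefore assume $\lambda\sigma\le1$. This implies
$$
\sigma\ge144,\qquad 2\le\frac1{\gamma(u)}\le\frac4{\lambda\sigma}\quad\text{for all }u. \tag{5}
$$

**Potential.** Define
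$$
\phi(r)=\int_0^r\frac{\min\{s,1/\lambda\}}{\sigma+\min\{s,1/\lambda\}}\,ds,\qquad\Phi(u)=\phi(\|u\|_*).
$$
The function $\phi$ is convex, nondecreasing and 1-Lipschitz, and $x(u)=\phi'(\|u\|_*)\,e(u)$. Let
$$
D(u,z)=\Phi(u+z)-\Phi(u)-\langle x(u),z\rangle .
$$

**Lemma C.1.** *For all $u$ and $z$,*
$$
0\le D(u,z)\le\min\Big\{2\|z\|_*,\ \ \frac{2\beta\gamma(u)}\sigma\|z\|_*^2+2\sqrt{\beta\tau}\,\|z\|_*\Big\}.
$$

*Proof.* The vector $x(u)$ is a subgradient at $u$ of the convex, 1-Lipschitz function $\Phi$. This gives $0\le D(u,z)\le2\|z\|_*$.

Let $r=\|u\|_*$ and $w(s)=\phi'(s)/s$, with $w(0)=1/\sigma$. The function $w$ is nonincreasing. For every $r'\ge0$, whether above or below $r$, we thus have
$$
\phi(r')-\phi(r)=\int_r^{r'}w(s)\,s\,ds\le\frac{w(r)}2(r'^2-r^2).
$$
Take $r'=\|u+z\|_*$ and apply the second part of Lemma A.1:
$$
D(u,z)\le\beta w(r)\|z\|_*^2+2\sqrt{\beta\tau}\,r\,w(r)\|z\|_* .
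$$
Finally, $w(r)\le1/(\sigma+\bar r(u))=2\gamma(u)/\sigma$ and $r\,w(r)\le1$. ∎

We apply $\Phi$ both to the learner's vector and to the part of the true cumulative gain that this vector misses:
$$
G_t:=\sum_{s\le t}g_s-S_t,\qquad W_t:=\Phi(S_t)+\Phi(G_t).
$$
The second term controls all comparators at once, so no union bound over $K$ is needed.

Let $\mathbb E_t$ denote expectation given $g_t$ and everything before the learner's draws in round $t$.

**Lemma C.2.** *For every round $t$,*
$$
\mathbb E_t\exp\Big(\frac{W_t-W_{t-1}-\langle a_t,g_t\rangle}\sigma\Big)\le \exp(9\lambda).
$$

*Proof.* We drop the index $t$. Let $e,\nu,\bar r,\gamma,x$ be the values of the corresponding maps at $S_{t-1}$, and set
$$
y=x(G_{t-1}),\qquad\Delta=1-\langle y,\nu\rangle\in[0,2],\qquad\omega=\Delta/\gamma .
$$
These quantities are fixed under $\mathbb E_t$. Note that
$$
2\gamma(G_{t-1})=1-\|y\|\le\Delta. \tag{6}
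$$

*Step 1: moments of the estimate.* Since $\mu$ is symmetric, $\mathbb E_ta=(1-2\gamma)e=x$. By Lemma 4.1,
$$
\mathbb E_t\hat g=(g-\langle e,g\rangle\nu)+\langle e,g\rangle\nu=g .
$$
We have $\|\hat g\|_*\le2\|Z\|_*/\gamma$ when exploring, and $\|\hat g\|_*\le1/(1-\gamma)$ otherwise. Since $\kappa\ge1$ and $\gamma\le1/2$, Lemma 4.1 gives
$$
\mathbb E_t\|\hat g\|_*\le3\sqrt\kappa,\qquad\mathbb E_t\|\hat g\|_*^2\le\frac{5\kappa}\gamma,\qquad\|\hat g\|_*\le\frac{2\kappa}\gamma .
$$

The increments of $S$ and $G$ are $z=\hat g-\lambda\bar r\nu$ and $g-z$. As $\lambda\bar r\le1$, both have dual norm at most $\rho:=\|\hat g\|_*+2$. This variable satisfies
$$
\mathbb E_t\rho\le5\sqrt\kappa,\qquad\mathbb E_t\rho^2\le\frac{13\kappa}\gamma,\qquad\rho\le\frac{3\kappa}\gamma. \tag{7}
$$

*Step 2: decomposition.* Define
$$
U=\langle x-a,g\rangle+\langle x-y,\hat g-g\rangle,\qquad Q=D(S_{t-1},z)+D(G_{t-1},g-z).
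$$
Then $\mathbb E_tU=0$ and $Q\ge0$. From $W_t-W_{t-1}=\langle x,z\rangle+\langle y,g-z\rangle+Q$, we get
$$
W_t-W_{t-1}-\langle a,g\rangle=U+Q-\lambda\bar r\,\langle x-y,\nu\rangle .
$$
Here $\langle x-y,\nu\rangle=\Delta-2\gamma$ and $\bar r=\sigma(1-2\gamma)/(2\gamma)$. Therefore
$$
\frac{\bar r\,\langle x-y,\nu\rangle}\sigma=\frac\omega2-1-\Delta+2\gamma\ge\frac\omega2-3,
$$
and hence
$$
\frac{W_t-W_{t-1}-\langle a,g\rangle}\sigma\le\frac{U+Q}\sigma+3\lambda-\frac{\lambda\omega}2. \tag{8}
$$
The last term comes from the shrinkage. It will cancel the parts of $\mathbb E_tQ$ and $\mathbb E_tU^2$ that grow with $\omega$.

*Step 3: the remainder $Q$.* By Lemma C.1, (6) and (7),
$$
\mathbb E_tQ\le\frac{\beta(2\gamma+\Delta)}\sigma\,\mathbb E_t\rho^2+4\sqrt{\beta\tau}\,\mathbb E_t\rho
\le\frac{13\beta\kappa}\sigma(2+\omega)+20\sqrt{\beta\kappa\tau}. \tag{9}
$$

*Step 4: the variance of $U$.* Since $|\langle a,g\rangle|\le1$, we have $\mathbb E_tU^2\le2+2\,\mathbb E_t\langle x-y,\hat g\rangle^2$. Exploitation contributes at most $4/(1-\gamma)\le8$ to the last expectation.

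When exploring, $\langle e,\hat g\rangle=0$. Since $x$ is a multiple of $e$, it follows that $\langle x-y,\hat g\rangle=\langle e-y,\hat g\rangle$. By the first part of Lemma A.1, exploration contributes at most
$$
\|e-y\|^2\cdot\frac{4\kappa}\gamma\le\frac{16\beta\kappa(\Delta+\tau)}\gamma .
$$
By (5), $32\tau/\gamma\le128/\sigma\le1$. Thus
$$
\mathbb E_tU^2\le18+32\beta\kappa\Big(\omega+\frac\tau\gamma\Big)\le\beta\kappa\,(19+32\omega). \tag{10}
$$

*Step 5: the exponential moment.* We have $U\le2\rho$ and $Q\le4\rho$. By (5) and (7),
$$
U+Q\le\frac{18\kappa}\gamma\le\frac{72\kappa}{\lambda\sigma}\le\sigma .
$$
For $s'\ge0$ and $s+s'\le1$, we have $\exp(s+s')\le\exp(s)+3s'\le1+s+s^2+3s'$. Apply this with $s=U/\sigma$ and $s'=Q/\sigma$. Using (9), (10) and $\beta\kappa/\sigma^2=\lambda/144$, we obtain
$$
\begin{aligned}
\log\mathbb E_t\exp\Big(\frac{U+Q}\sigma\Big)
&\le\frac{\mathbb E_tU^2}{\sigma^2}+\frac{3\,\mathbb E_tQ}\sigma\\
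&\le\frac\lambda{144}(97+71\omega)+5\sqrt{\lambda\tau}\\
&\le6\lambda+\frac{\lambda\omega}2 .
\end{aligned}
$$
Combining this with (8) proves the lemma. ∎

**Proof of Theorem 4.2.** Let $Y=W_T-\sum_t\langle a_t,g_t\rangle$. Since $W_0=0$, Lemma C.2 and the tower rule give
$$
\mathbb E\exp(Y/\sigma)\le\exp(9\iota).
$$
By Markov's inequality, $Y\le\sigma(9\iota+\log(1/\delta))\le10\sigma\iota$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb EY\le9\sigma\iota$.

It remains to compare $W_T$ with $\ell:=\|\sum_tg_t\|_*\le T$. Integrating $1-\phi'(s)\le\sigma/(\sigma+s)+\sigma\lambda$ gives
$$
\phi(r)\ge r-\sigma\log(1+r/\sigma)-\sigma\lambda r .
$$
Since $\Phi$ is convex and $S_T+G_T=\sum_tg_t$,
$$
W_T\ge2\phi(\ell/2)\ge\ell-2\sigma\log\Big(1+\frac T{2\sigma}\Big)-\sigma\lambda T\ge\ell-3\sigma\iota .
$$
Hence $\mathfrak R_T\le Y+3\sigma\iota$, which gives the bound $13\sigma\iota$ both with probability $1-\delta$ and in expectation. The minimax bound follows by taking $\kappa=d$ and $\delta=1$. ∎

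## D Computing a design from the oracle

Write $M(\Sigma)^2=\mathbb E\|\Sigma^{1/2}\xi\|_*^2$. Under the assumptions of Theorem 5.1 we have $M(\Sigma)^2\ge\operatorname{tr}\Sigma$, so $J$ attains its maximum.

**Lemma D.1.** *If $J(\Sigma)\ge\max J-1$, then $M(\Sigma)^2\le4\beta d$, and $g^\top\Sigma^{-1}g\le7$ for all $g\in K^\circ$.*

*Proof.* The first claim follows from
$$
1\ge J(\Sigma/2)-J(\Sigma)=\frac{M(\Sigma)^2}{2\beta}-d\log2 .
$$

For the second, let $\zeta$ be an independent standard normal variable. By the symmetry of $\zeta$ and (2) with $\tau=0$,
$$
M(\Sigma+gg^\top)^2=\mathbb E\|\Sigma^{1/2}\xi+\zeta g\|_*^2\le M(\Sigma)^2+\beta .
$$
Therefore
$$
1\ge J(\Sigma+gg^\top)-J(\Sigma)\ge\log(1+g^\top\Sigma^{-1}g)-1,
$$
and $g^\top\Sigma^{-1}g\le\exp(2)-1\le7$. ∎

**Proof of Theorem 5.1.**

*Optimization.* The function $A\mapsto J(A^2)=2\log\det A-\beta^{-1}\mathbb E\|A\xi\|_*^2$ is concave on positive definite matrices. By Lemma D.1 and the bounds $|u|\le\|u\|_*\le L|u|$, its maximizer lies in the convex set
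$$
\Big\{A:\ \frac1{3L}I\preceq A\preceq2\sqrt{\beta d}\,I\Big\}.
$$
Projection onto this set amounts to clipping eigenvalues.

One oracle call gives an unbiased supergradient, namely the symmetric part of
$$
2A^{-1}-\frac2\beta\|A\xi\|_*\,e(A\xi)\,\xi^\top .
$$
Its second moment and the diameter of the set are polynomial in $d,L,\beta$.

After $k$ steps, averaged projected stochastic gradient ascent has expected error at most the diameter times the root mean square gradient norm, divided by $\sqrt k$ (Nemirovski et al., 2009). Polynomially many steps therefore give expected error $1/4$, and hence error at most $1/2$ with probability at least $1/2$.

Repeat this $\mathcal O(\log(2/\delta))$ times. Estimate each resulting value of $J$ to accuracy $1/4$ by a median of means, which takes polynomially many samples, and keep the best. With probability at least $1-\delta/2$, we obtain a matrix $\Sigma$ with $J(\Sigma)\ge\max J-1$.

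*Sampling.* Draw $w_1,\dots,w_N$ independently from $\mathcal N(0,\Sigma)$, with $N=\lceil C(d+\log(4/\delta))\rceil$. We use two concentration bounds.

- The smallest singular value of an $N\times d$ standard Gaussian matrix is at least $\sqrt N-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001).
- As a function of the underlying standard Gaussians, $(N^{-1}\sum_j\|w_j\|_*^2)^{1/2}$ is $M(\Sigma)/\sqrt N$-Lipschitz and has mean at most $M(\Sigma)$, so (G1) applies to it.

Together they show that, with probability at least $1-\delta/2$,
$$
\frac1N\sum_jw_jw_j^\top\succeq\frac\Sigma4,\qquad\frac1N\sum_j\|w_j\|_*^2\le4M(\Sigma)^2 .
$$

Let $\mu$ put mass proportional to $\|w_j\|_*^2$ on each of the two points $\pm w_j/\|w_j\|_*$. Its second moment is
$$
V=\frac{\sum_jw_jw_j^\top}{\sum_j\|w_j\|_*^2}\succeq\frac\Sigma{16M(\Sigma)^2}.
$$
By Lemma D.1, $g^\top V^{-1}g\le16\cdot4\beta d\cdot7=448\beta d$ for all $g\in K^\circ$. The regret bound now follows from Theorem 4.2. ∎
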